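\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Typical Ranks in the Symmetric Toeplitz Matrix Completion Problem: A Parity Criterion and a Logarithmic Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least rank $v(B,d)$ of a real symmetric Toeplitz matrix of order $n$ whose first row satisfies $m\le n$ linear constraints $Bx=d$. Yan, Guo and Xu proved that $v\le 2m$ when $B$ has full row rank. They asked for lower bounds, and their random experiments pointed to the value $m$. We prove that $v=m$ for almost all $(B,d)$ if and only if one of at most two explicit binomial coefficients is odd. We also construct open sets of pairs $(B,d)$ on which $v-m$ is arbitrarily large. The excess is at least $\log_2m-1$ for infinitely many $m$, each with infinitely many $n$, and at least $(\frac14-o(1))\log_2n$ for a set of sizes $(m,n)$ of density one. When $2^a$ divides $n$, the construction gives an $a$-dimensional space of real symmetric Toeplitz matrices of order $n$ whose nonzero members are all nonsingular. Finally, for $n\ge2m+1$ and a special $B$, the bound $2m$ is attained on an open set of vectors $d$.
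\end{abstract}

\section{Introduction}
Low rank matrix completion looks for the simplest matrix that agrees with given linear data. In spectral estimation and covariance estimation the unknown matrix is Toeplitz or Hankel. If the data are known to come from such a matrix of low rank, convex methods recover it from few random measurements \cite{CQXY,HL}. A different question is how large the rank has to be when the data carry no such promise.

Let $T(x)$ be the real symmetric Toeplitz matrix with first row $x^T=(x_0,\dots,x_{n-1})$. For $B\in\R^{m\times n}$ and $d\in\R^m$, where $1\le m\le n$, the problem is
\begin{equation}\label{prob}
v(B,d)=\min\{\,r(T(x)) : x\in\R^n,\ Bx=d\,\},
\end{equation}
where $r(\cdot)$ is the rank. Yan, Guo and Xu \cite{YGX} proved that $v(B,d)\le2m$ if $B$ has full row rank. They reported that the lower bound found in thousands of random instances was always $m$, and they left theoretical lower bounds as an open problem.

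A dimension count shows that $v\ge m$ for almost all data, and it suggests that equality should hold. Over the real numbers this is wrong already for $m=3$ and $n=4$. Indeed,
\begin{equation}\label{example}
\det T(0,a,b,-a)=4a^4+b^4 .
\end{equation}
So the three constraints $x_0=0$, $x_1+x_3=0$, $x_2=1$ force rank four, and they still do so after any sufficiently small perturbation of $B$ and $d$. The purpose of this paper is to find all sizes at which this happens and to show that the excess is unbounded. Our results are the following.
\begin{itemize}
\item Let $n\ge2k+2$, and let $\beta$ be the number of binary positions in which $k$ has digit $1$ and $n-k-1$ has digit $0$. With $m=2k+2-\beta$ constraints, $v\ge m+\beta$ on a nonempty open set of pairs $(B,d)$ (Theorem~\ref{thm-main}). It follows that most sizes admit an excess of at least logarithmic order (Corollary~\ref{cor-log}).
\item For $m=2k+1$, the equality $v=m$ holds almost everywhere if and only if $\binom{n-k-1}{k}$ is odd. For $m=2k$, it holds almost everywhere if and only if $\binom{n-k}{k}$ or $\binom{n-k-1}{k-1}$ is odd (Theorem~\ref{thm-parity}).
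\item For $n\ge2m+1$ and a special $B$, we have $v=2m$ on an open set of vectors $d$. Thus the bound of \cite{YGX} cannot be lowered (Theorem~\ref{thm-sharp}).
\end{itemize}

Most related work concerns matrices without Toeplitz structure. Adams, Lax and Phillips \cite{ALP} determined the largest dimension of a space of nonsingular real symmetric matrices. Milgram \cite{Mil} constructed nonsingular bilinear maps whose saving in dimension is also a count of binary digits. Parity arguments that produce real matrices of low rank are classical \cite{FFL,Xu}, and the sufficiency half of our criterion is of this kind. Xu \cite{Xu} showed by example that real low rank recovery can need fewer measurements than the dimension count predicts. Bernstein, Blekherman and Lee \cite{BBL} studied the ranks that occur on open sets in symmetric matrix completion, and Theorem~\ref{thm-sharp} adapts their use of two definite blocks of opposite signs. Ranks defined by conjugation-invariant decompositions, which are close to (\ref{prob}), are studied in \cite{BB,BV}. We know of no earlier proof that $v-m$ is unbounded on open sets of pairs $(B,d)$, and of no earlier spaces of nonsingular real Toeplitz matrices of unbounded dimension.

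Our construction has three steps. We begin by turning (\ref{prob}) into an interpolation problem for binary forms. Next, a positivity argument converts a solution of the real interpolation problem into a solution of the complex one. Lastly, a degeneration converts a complex solution into a real solution of about twice the degree. Each round of the last two steps handles one binary digit and may save one constraint. The model for a round is the classical passage from a real symmetric matrix $H$ to $H+iyI$ and then to a real matrix of twice the order (compare \cite{ALP}). The work lies in keeping the Toeplitz structure and in allowing ranks far below $n$.

Section 2 fixes the notation and describes symmetric Toeplitz matrices of bounded rank. Section 3 contains the construction and the lower bounds. Section 4 lists some questions that remain.

\section{Preliminaries}
This section introduces the interpolation property that we use and relates it to the rank of $T(x)$.

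\medskip\noindent\textbf{Notation.} The imaginary unit is $i$. Subspaces and dimensions are always real, and ``almost all'' refers to Lebesgue measure. We put $v(B,d)=\infty$ if (\ref{prob}) is infeasible. For integers $k,N\ge0$, let $\beta(k,N)$ be the number of binary positions in which $k$ has digit $1$ and $N$ has digit $0$. By Lucas' theorem, $\binom Nk$ is even if and only if $\beta(k,N)\ge1$.

Let $P_D$ and $Q_D$ be the spaces of real and of complex binary forms of degree $D$ in $(t,s)$, with $P_{-1}=Q_{-1}=0$. Setting $s=1$ identifies a form with a polynomial in $t$ of degree at most $D$. Degrees and divisibility always refer to the forms. Setting instead $(t,s)=(\cos\theta,\sin\theta)$ identifies $P_D$ with the real trigonometric polynomials with frequencies $D,D-2,D-4,\dots$.

\begin{mydef}\label{def-typ}
An integer $p$ is a \emph{typical rank} for the size $(m,n)$ if the set $\{(B,d):v(B,d)=p\}$ has nonempty interior. The largest typical rank is denoted by $\tau(m,n)$.
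\end{mydef}

These sets are semialgebraic. Hence the typical ranks are exactly the values that $v$ takes with positive probability when $(B,d)$ has an everywhere positive density. If $v\ge p$ on a nonempty open set, then $\tau(m,n)\ge p$.

\begin{mydef}\label{def-reg}
A subspace $V\subset P_D$ \emph{covers} a nonzero form $g\in P_l$, where $l\le D+1$, if
\[
V+gP_{D-l}=P_D .
\]
It is \emph{$k$-regular} if it covers every nonzero $q\in P_k$. For $k\ge1$, it is \emph{strongly $k$-regular} if in addition it covers $t^2q$ for every nonzero $q\in P_{k-1}$. For a real subspace of $Q_D$ the same terms are defined with $Q$ in place of $P$.
\end{mydef}

A subspace that covers $g$ also covers every divisor of $g$. We shall often use two elementary facts.

\begin{lem}\label{lem-elem}
{\rm(a)} Let $\mu:E_1\times E_2\to E_3$ be a bilinear map of finite-dimensional spaces, let $K\subset E_1$ be compact, and let $V\subset E_3$ be a subspace. If $V+\mu(q,E_2)=E_3$ for all $q\in K$, then this remains true after any sufficiently small perturbation of $\mu$ and of a basis of $V$.

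{\rm(b)} Let $S\subset\R^n$ be a semialgebraic cone of dimension at most $m$. For almost all $B\in\R^{m\times n}$, no nonzero $x\in S$ satisfies $Bx=0$.
\end{lem}

\begin{proof}
Part (a) holds because surjectivity is an open condition and $K$ is compact. For (b), the pairs $(x,B)$ with $x\in S$, $\|x\|=1$ and $Bx=0$ form a semialgebraic set of dimension at most $(m-1)+m(n-1)<mn$.
\end{proof}

In applications of (a), $K$ is the unit sphere unless we say otherwise.

Let $C_j$ be the Chebyshev polynomials, so that $C_j(t)=(z^j+z^{-j})/2$ for $t=(z+z^{-1})/2$. For $x\in\R^n$, let $L_x$ be the linear functional on $P_{n-1}$ with $L_x(C_j)=x_j$ for $0\le j<n$. We say that $g\in P_l$ \emph{annihilates} $x$ if $L_x$ vanishes on $gP_{n-1-l}$. Define the families
\begin{align*}
G_{2k}&=\{q:0\ne q\in P_k\}\ \cup\ \{(t^2-s^2)q:0\ne q\in P_{k-1}\},\\
G_{2k+1}&=\{(t+s)q:0\ne q\in P_k\}\ \cup\ \{(t-s)q:0\ne q\in P_k\}.
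\end{align*}

\begin{lem}\label{lem-rank}
Let $0\le p<n$. Then $r(T(x))\le p$ if and only if some $g\in G_p$ annihilates $x$. The set $S_p=\{x:r(T(x))\le p\}$ is a semialgebraic cone of dimension at most $p$.
\end{lem}

\begin{proof}
Put $x_{-j}=x_j$. We use the following classical fact \cite{Con,HR}. A Toeplitz matrix of order $n$ with diagonals $x_{-n+1},\dots,x_{n-1}$ has rank at most $p<n$ if and only if there is a nonzero vector $(a_0,\dots,a_p)$ with
\begin{equation}\label{rec}
\sum_{l=0}^pa_lx_{h+l}=0,\qquad -n+1\le h\le n-1-p .
\end{equation}
In our case the solution space of (\ref{rec}) is invariant under reversal. So we may take $a(z)=\sum_l a_lz^{l-p/2}$ to be symmetric or antisymmetric under $z\mapsto z^{-1}$.

Extend $L_x$ to Laurent polynomials by $L_x(z^j)=x_j$ for $|j|<n$. Then (\ref{rec}) says that $L_x(ab)=0$ for all $b$ in the span of the powers $z^h$ with $h\in p/2+\mathbb Z$ and $|h|\le n-1-p/2$. Since $L_x$ vanishes on antisymmetric Laurent polynomials, only those $b$ with the same symmetry as $a$ matter.

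If $p=2k$ and $a,b$ are symmetric, then $a\in P_k$ and $b\in P_{n-1-k}$ as polynomials in $t$. If $p=2k$ and they are antisymmetric, then $a=(z-z^{-1})q$ and $b=(z-z^{-1})f$ with $q\in P_{k-1}$ and $f\in P_{n-2-k}$, and $ab=4(t^2-1)qf$. If $p=2k+1$, then $a=(z^{1/2}\pm z^{-1/2})q$ and $b=(z^{1/2}\pm z^{-1/2})f$ with $q\in P_k$ and $f\in P_{n-2-k}$, and $ab=2(t\pm1)qf$. This proves the first assertion.

A form of degree $l$ annihilates an $l$-dimensional space of vectors $x$. Each family in $G_p$ of degree $l$ is, up to scalars, a projective space of dimension $p-l$. Hence $\dim S_p\le p$.
\end{proof}

\section{Lower Bounds for the Optimal Rank in the Symmetric Toeplitz Matrix Completion Problem}

We first reduce a lower bound on an open set of data to the construction of one subspace.

\begin{lem}\label{lem-open}
Let $p<n$, and let $V\subset P_{n-1}$ cover every member of $G_p$. Then $r(T(x))>p$ for every nonzero $x$ in the space $W=\{x:L_x(V)=0\}$, which has dimension $n-\dim V$. If $\dim V<m\le n$, then $v>p$ on a nonempty open subset of $\R^{m\times n}\times\R^m$.
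\end{lem}

\begin{proof}
If $x\in W$ is annihilated by some $g\in G_p$, then $L_x=0$, because $V$ covers $g$. So the first assertion follows from Lemma~\ref{lem-rank}.

Choose a subspace $W'\subset W$ of dimension $n-m+1$. Choose $B$ of rank $m$ and $d\neq0$ such that $B^{-1}(\R d)=W'$. The unit sphere of $W'$ is disjoint from the closed set $S_p$. The space $B^{-1}(\R d)$ varies continuously near the chosen pair, so it meets $S_p$ only in $0$ for all nearby pairs. Every feasible point of (\ref{prob}) is a nonzero element of this space.
\end{proof}

A generic subspace of dimension $2k$ is $k$-regular, so our task is to find smaller ones. The next lemma passes from real forms to complex forms.

\begin{lem}\label{lem-complex}
Let $M\ge j\ge0$ and $E=M+j-1$, and let $X\subset P_E$ be $j$-regular. There is a $j$-regular real subspace $Z\subset Q_E$ of dimension $\dim X+2j$. If $j\ge1$, it can be chosen with two further properties:
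\begin{enumerate}
\item[\rm(a)] some hyperplane $Z'$ of $Z$ covers $tq$ for every nonzero $q\in Q_{j-1}$;
\item[\rm(b)] if $X$ is strongly $j$-regular, then so is $Z$.
\end{enumerate}
\end{lem}

\begin{proof}
For $j=0$ take $Z=X$. Let $j\ge1$. Regard real forms as functions of $\theta$, and put
\[
Y=Y_{j,E}=\Big\{f\in P_E:\int_0^{2\pi}fh\,d\theta=0\ \text{ for all }h\in P_{E-2j}\Big\}.
\]
This space is spanned by $\cos l\theta$ and $\sin l\theta$ for $l=E,E-2,\dots,E-2j+2$. These frequencies are positive, so $\dim Y=2j$.

The space $Y$ covers every nonzero nonnegative form $g\in P_{2j}$. Indeed, if $gh\in Y$ with $h\in P_{E-2j}$, then $\int gh^2\,d\theta=0$, so $h=0$. Thus $Y\cap gP_{E-2j}=0$, and the dimensions of these two spaces add up to $E+1$.

One of $\cos E\theta$ and $\sin E\theta$ is not divisible by $t$; call it $f_0$. Put
\[
Y'=\R f_0+tY_{j-1,E-1},
\]
where $Y_{0,E-1}=0$. By the definition of $Y$, this is a hyperplane of $Y$. It covers $tg$ for every nonzero nonnegative $g\in P_{2j-2}$, because $P_E=\R f_0+tP_{E-1}$ and $Y_{j-1,E-1}$ covers $g$. We set
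\[
Z=X+iY,\qquad Z'=X+iY'.
\]

Let $g\in Q_l$ be nonzero. Write $g=g_1(a+ib)$, where $g_1$ is a real form of degree $l_1$ and $a,b$ are coprime real forms of degree $l_2=l-l_1$. Put $g_2=g_1(a^2+b^2)$, which is the least common multiple of $g$ and $\bar g$. We claim the following for any subspace $Y''\subset P_E$:
\begin{equation}\label{claim}
\text{if $\deg g_2\le E+1$, $X$ covers $g_1$ and $Y''$ covers $g_2$, then $X+iY''$ covers $g$.}
\end{equation}
To see this, let $U=X+iY''+gQ_{E-l}$. Since $g$ divides $g_2$ and $Y''$ covers $g_2$, we have $iP_E\subset U$. Hence $U$ contains the real parts of all elements of $gQ_{E-l}$. These form the space
\[
g_1(aP_{E-l}+bP_{E-l})=g_1P_{E-l_1}.
\]
The equality is Sylvester's theorem on coprime forms, which applies because $E-l\ge l_2-1$. As $X$ covers $g_1$, we also have $P_E\subset U$. This proves (\ref{claim}).

We apply (\ref{claim}) three times. In each case $\deg g_2\le2j\le E+1$.
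If $g\in Q_j$, then $\deg g_1\le j$ and $g_2$ divides the nonnegative form $g\bar g\in P_{2j}$. So $Z$ is $j$-regular.
If $g=tq$ with $q\in Q_{j-1}$, then $\deg g_1\le j$ and $g_2$ divides $tq\bar q$, which $Y'$ covers. This gives (a).
If $g=t^2q$ with $q\in Q_{j-1}$, then $g_1$ is $t^2$ times a real form of degree at most $j-1$, and $g_2$ divides the nonnegative form $t^2q\bar q\in P_{2j}$. This gives (b).
\end{proof}

To return to real forms, we degenerate their multiplication. Geometrically this is the familiar degeneration of a circle to two conjugate lines. Let $A_D$ be the real space of polynomials
\[
f(\zeta)=\sum_{0\le l\le D,\ l\equiv D\ (\mathrm{mod}\ 2)}c_l\zeta^l
\]
with complex coefficients and real constant term. Ordinary multiplication maps $A_k\times A_l$ into $A_{k+l}$. We apply Definition~\ref{def-reg} to subspaces of $A_D$, with $A$ in place of $P$ and $\zeta$ in place of $t$.

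\begin{lem}\label{lem-degen}
If $A_D$ has a $k$-regular subspace, then $P_D$ has one of the same dimension. The same holds for strongly $k$-regular subspaces.
\end{lem}

\begin{proof}
For $\eps>0$ define, in every degree, a real linear isomorphism $\Phi_\eps:A_D\to P_D$ by
\[
\Phi_\eps f=\sum_{|l|\le D}c_l\,\eps^{|l|}e^{il\theta},\qquad c_{-l}=\bar c_l .
\]
Let $f$ and $f'$ have coefficients $c_h$ and $c'_h$. For $l\ge0$, the coefficient of $\zeta^l$ in $\Phi_\eps^{-1}(\Phi_\eps f\cdot\Phi_\eps f')$ is
\[
\sum_{h+h'=l}\eps^{|h|+|h'|-l}c_hc'_{h'} .
\]
The exponent of $\eps$ is zero if $h,h'\ge0$, and it is positive otherwise. So this bilinear map tends to ordinary multiplication as $\eps\to0$. By Lemma~\ref{lem-elem}(a), if $V\subset A_D$ is $k$-regular, then $\Phi_\eps V$ is $k$-regular for small $\eps$.

For strong regularity, apply Lemma~\ref{lem-elem}(a) also to the map $(q,f)\mapsto\Phi_\eps^{-1}\big((\Phi_\eps\zeta)^2\cdot\Phi_\eps q\cdot\Phi_\eps f\big)$. It tends to $(q,f)\mapsto\zeta^2qf$, and $\Phi_\eps\zeta=2\eps t$.
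\end{proof}

The next lemma appends one binary digit to each of $j$ and $M$.

\begin{lem}\label{lem-digit}
Let $N\ge k\ge1$, and write $k=2j+\kappa$ and $N=2M+\eta$ with $\kappa,\eta\in\{0,1\}$. Let $X\subset P_{M+j-1}$ be $j$-regular. Then $A_{N+k-1}$ has a $k$-regular subspace $V$ with
\[
\dim V=\dim X+2j+\kappa(1+\eta).
\]
It can be chosen strongly $k$-regular if $\eta=1$, and also if $\kappa=\eta=0$ and $X$ is strongly $j$-regular.
\end{lem}

\begin{proof}
Put $u=\zeta^2$, and identify $Q_l$ with the complex polynomials in $u$ of degree at most $l$ by setting $(t,s)=(u,1)$. Then
\[
A_{2l+1}=\zeta Q_l,\qquad A_{2l}=\R+uQ_{l-1}\subset Q_l .
\]
Let $D=N+k-1$ and $E=M+j-1$, and take $Z\subset Q_E$ from Lemma~\ref{lem-complex}. Thus
\begin{equation}\label{Zreg}
Z+qQ_{M-1}=Q_E\qquad\text{for all nonzero }q\in Q_j .
\end{equation}
We need $V+gA_{N-1}=A_D$ for all nonzero $g\in A_k$. For strong regularity we also need $V+ug'A_{N-2}=A_D$ for all nonzero $g'\in A_{k-1}$.

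\emph{Case 1: $\kappa=1$, $\eta=0$.} Here $A_D=\R+uQ_E$, and we take $V=\R+uZ$. For $g=\zeta q$ we have $gA_{N-1}=uqQ_{M-1}$, so (\ref{Zreg}) applies.

\emph{Case 2: $\kappa=\eta=1$.} Here $A_D=\zeta(\C+uQ_E)$, and we take $V=\zeta(\C+uZ)$. For $g=\zeta q$ we have $gA_{N-1}\supset\zeta uqQ_{M-1}$. For $g'\in A_{2j}\subset Q_j$ we have $ug'A_{N-2}=\zeta ug'Q_{M-1}$. Both requirements follow from (\ref{Zreg}).

\emph{Case 3: $\kappa=\eta=0$.} Here $j\ge1$ and $A_D=\zeta Q_E$, and we take $V=\zeta Z$. We have $g\in Q_j$ and $gA_{N-1}=\zeta gQ_{M-1}$, so (\ref{Zreg}) applies. For $g'=\zeta q$ with $q\in Q_{j-1}$ we have $ug'A_{N-2}\supset\zeta u^2qQ_{M-2}$. So if $X$ is strongly $j$-regular, the second requirement follows from Lemma~\ref{lem-complex}(b).

\emph{Case 4: $\kappa=0$, $\eta=1$.} Here $j\ge1$ and $A_D=\R+uQ_E$. Write $Z=Z'\oplus\R f_1$, with $Z'$ as in Lemma~\ref{lem-complex}(a). For real $\delta$ put
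\[
V_\delta=\R(\delta+uf_1)+uZ' .
\]
For $g\in A_{2j}$ we have $gA_{N-1}=\R g+ugQ_{M-1}$. Let $K$ be the set of unit vectors $g\in A_{2j}$ that, as elements of $Q_j$, are not covered by $Z'$. This set is compact, and $g(0)\ne0$ on $K$ by the choice of $Z'$.

If a unit vector $g$ is not in $K$, then $V_\delta+gA_{N-1}$ contains $uQ_E$, so it equals $A_D$ for every $\delta\ne0$. If $g\in K$, then $V_0+gA_{N-1}$ contains $uQ_E$ by (\ref{Zreg}). It also contains $g$, so it equals $A_D$. By Lemma~\ref{lem-elem}(a) applied to $K$, the space $V=V_\delta$ is $k$-regular for all small $\delta\neq0$.

Finally, for $g'=\zeta q$ with $0\ne q\in Q_{j-1}$ we have $ug'A_{N-2}=u\cdot uqQ_{M-1}$. Since $Z'$ covers $uq$ and $\delta\ne0$, the space $V$ is strongly $k$-regular.

In the four cases $\dim V-\dim Z$ is $1,2,0,0$, respectively, as required.
\end{proof}

\begin{lem}\label{lem-exist}
Let $N\ge k\ge0$.

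{\rm(a)} The space $P_{N+k-1}$ has a $k$-regular subspace of dimension $2k-\beta(k,N)$.

{\rm(b)} If $k\ge1$ and both $\binom Nk$ and $\binom{N-1}{k-1}$ are even, then $P_{N+k-1}$ has a strongly $k$-regular subspace of dimension at most $2k-1$.
\end{lem}

\begin{proof}
We construct the subspaces in $A_{N+k-1}$ by induction on $k$. At each stage Lemma~\ref{lem-degen} transfers them to $P_{N+k-1}$. We keep the notation of Lemma~\ref{lem-digit} and its proof.

(a) For $k=0$ take the zero subspace. For $k\ge1$, apply Lemma~\ref{lem-digit} to a $j$-regular space $X$ of dimension $2j-\beta(j,M)$. Since $\beta(k,N)=\beta(j,M)+\kappa(1-\eta)$, the resulting dimension is
\[
4j-\beta(j,M)+\kappa(1+\eta)=2k-\beta(k,N).
\]

(b) The hypothesis forces $k\ge2$, so $j\ge1$. If $\eta=1$, the subspace from (a) is strongly $k$-regular, and $\beta(k,N)\ge1$.

If $\kappa=\eta=0$, then $\binom Mj$ and $\binom{M-1}{j-1}$ are even by Lucas' theorem. By induction there is a strongly $j$-regular $X$ with $\dim X\le2j-1$. Lemma~\ref{lem-digit} then gives the result.

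It remains to treat $\kappa=1$ and $\eta=0$. Since $\binom{N-1}{k-1}$ is even, the construction in (a) for $(k-1,N-1)$ gives a $(k-1)$-regular subspace $U\subset A_{2E}$ with $\dim U\le4j-1$. We have $Q_E=i\R+A_{2E}$ and $\dim Q_E\ge4j$. Choose a subspace $Z\subset Q_E$ of dimension $4j$ that contains $i\R+U$. Then
\begin{equation}\label{strong}
Z+g'A_{N-2}=Q_E\qquad\text{for all nonzero }g'\in A_{k-1}.
\end{equation}
By Lemma~\ref{lem-elem}(a), this property survives small perturbations of $Z$.

The real linear functionals on $Q_E$ that vanish on $qQ_{M-1}$ for some nonzero $q\in Q_j$ form a semialgebraic cone. Its dimension is at most $4j$, since there are $2j$ parameters for $q$ up to a complex scalar and $2j$ for the functional. By Lemma~\ref{lem-elem}(b), almost every $4j$-tuple in $Q_E$ therefore spans a $j$-regular subspace. So we may perturb $Z$ to satisfy both (\ref{Zreg}) and (\ref{strong}). Then $V=\R+uZ$ is $k$-regular as in Case~1 above, and it is strongly $k$-regular by (\ref{strong}). Its dimension is $4j+1=2k-1$.
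\end{proof}

We can now prove the main lower bound.

\begin{thm}\label{thm-main}
Let $k\ge0$, $n\ge2k+2$ and $\beta=\beta(k,n-k-1)$. There is a space of real symmetric Toeplitz matrices of order $n$, of dimension $n-2k-1+\beta$, whose nonzero members all have rank at least $2k+2$. If $2k+2-\beta\le m\le n$, then
\[
v(B,d)\ge2k+2
\]
for all $(B,d)$ in a nonempty open subset of $\R^{m\times n}\times\R^m$.
\end{thm}

\begin{proof}
Lemma~\ref{lem-exist}(a) with $N=n-k-1$ gives a $k$-regular subspace $X\subset P_{n-2}$ of dimension $2k-\beta$. The space $\R s^{n-1}+tX\subset P_{n-1}$ covers $tq$ for all nonzero $q\in P_k$. By Lemma~\ref{lem-elem}(a), for some small $\eps>0$ it covers all the forms $(t\pm\eps s)q$. Substituting $\eps t$ for $t$, we obtain a subspace of dimension $2k+1-\beta$ that covers every member of $G_{2k+1}$. Both assertions follow from Lemma~\ref{lem-open}.
\end{proof}

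\begin{cor}\label{cor-log}
{\rm(a)} Let $a\ge1$ and $m=2^a-a+1$, and let $n\ge2^a$ be a multiple of $2^{a-1}$. Then
\[
\tau(m,n)\ge m+a-1\ge m+\log_2m-1 .
\]
{\rm(b)} Let $0<c<\frac14$. As $R\to\infty$, all but $o(R^2)$ of the pairs $1\le m\le n\le R$ satisfy
\[
\tau(m,n)\ge m+c\log_2R .
\]
\end{cor}

\begin{proof}
(a) Take $k=2^{a-1}-1$. Then $2^{a-1}$ divides $n-k-1$, so $\beta(k,n-k-1)=a-1$.

(b) Put $e=\lceil c\log_2R\rceil$ and $k=\lfloor(m+e)/2\rfloor$, so that $m+e<2k+2\le m+e+2$. Theorem~\ref{thm-main} gives the inequality whenever $n\ge m+e+2$ and $\beta(k,n-k-1)\ge e+2$. The first condition fails for $O(R\log R)$ pairs. On the other pairs, the map $(m,n)\mapsto(k,n-k-1)$ is at most two-to-one, with values in $\{0,\dots,2^\ell-1\}^2$ for $\ell=\lceil\log_2R\rceil$. At a uniformly random point of this square, $\beta$ has the binomial distribution with parameters $\ell$ and $\frac14$. By the law of large numbers, the second condition fails for only $o(R^2)$ pairs.
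\end{proof}

At the full-rank end, the construction has the right order of magnitude.

\begin{cor}\label{cor-RH}
Let $n$ be $2^a$ times an odd number, with $a\ge1$. Let $h(n)$ be the largest dimension of a space of real symmetric Toeplitz matrices of order $n$ whose nonzero members are all nonsingular. Then
\[
a\le h(n)\le2a-1,
\]
and $h(n)=a$ for $a\le3$.
\end{cor}

\begin{proof}
For the lower bound, take $k=n/2-1$ in Theorem~\ref{thm-main} and note that $\beta(n/2-1,n/2)=a-1$.

By \cite{ALP}, a space of real symmetric matrices of order $l$ whose nonzero members are nonsingular has dimension at most $\rho(l/2)+1$. Here $\rho(2^{4b+c}\cdot\text{odd})=8b+2^c$ for $0\le c\le3$, and $\rho$ is zero at non-integers. Every $T(x)$ preserves the space of vectors fixed by reversal, which has dimension $n/2$. Restricting to this space gives $h(n)\le\rho(n/4)+1$. This number is at most $2a-1$, and it equals $a$ for $a\le3$.
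\end{proof}

Next we determine the sizes at which the value $m$ reported in \cite{YGX} is the optimal rank for almost all data.

\begin{thm}\label{thm-parity}
Let $1\le m\le n$. For every $B$, we have $v(B,d)\ge m$ for almost all $d$. The equality $v(B,d)=m$ holds for almost all $(B,d)$ if and only if
\begin{enumerate}
\item[\rm(i)] $m=2k+1$ and $\binom{n-k-1}{k}$ is odd, or
\item[\rm(ii)] $m=2k$ and at least one of $\binom{n-k}{k}$ and $\binom{n-k-1}{k-1}$ is odd.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{lem-rank}, the set $B(S_{m-1})\subset\R^m$ has dimension at most $m-1$. This proves the first assertion. If $m=n$, then $v=m$ almost everywhere, and (i) or (ii) holds because $\binom kk=1$. From now on let $m<n$.

Suppose that (i) or (ii) holds. Then $G_m$ contains a family $\{g_0q:0\ne q\in P_a\}$ of forms of degree $l=m-a$ for which $\binom{n-l}{a}$ is odd. The spaces
\[
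F_q=\{x:g_0q\text{ annihilates }x\}\subset S_m
\]
form a vector bundle $F$ of rank $l$ over $\R\mathrm P^a$. It is the annihilator of the bundle with fibres $g_0qP_{n-1-l}$, which is a sum of $n-l$ tautological line bundles. Hence its total Stiefel--Whitney class \cite{MS} is $(1+\omega)^{-(n-l)}$, where $H^*(\R\mathrm P^a;\mathbb F_2)=\mathbb F_2[\omega]/(\omega^{a+1})$.

Let $d\ne0$. We claim that the map $\R^n\to\R^m/\R d$ induced by $B$ fails to be injective on some $F_q$. For $a=0$ this is clear from the dimensions. If $a\ge1$ and the claim were false, $F$ would have a complement of rank $a-1$ in a trivial bundle. The complement would have total class $(1+\omega)^{n-l}$, whose component in degree $a$ is nonzero. This is impossible for a bundle of rank $a-1$. So there is a nonzero $x\in S_m$ with $Bx\in\R d$. For almost all $B$ we have $Bx\ne0$, by Lemma~\ref{lem-elem}(b). A multiple of $x$ is then feasible, and $v\le m$.

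Conversely, suppose that neither (i) nor (ii) holds. If $m=2k+1$, then $\beta(k,n-k-1)\ge1$, and Theorem~\ref{thm-main} gives $v>m$ on a nonempty open set.

If $m=2k$, then Lemma~\ref{lem-exist}(b) with $N=n-k$ gives a strongly $k$-regular subspace of $P_{n-1}$ of dimension less than $m$. By Lemma~\ref{lem-elem}(a), for some small $\eps>0$ it covers $(t^2-\eps^2s^2)q$ for all nonzero $q\in P_{k-1}$. After substituting $\eps t$ for $t$, it covers every member of $G_{2k}$. By Lemma~\ref{lem-open}, $v>m$ on a nonempty open set.
\end{proof}

For example, $\tau(3,n)=3$ exactly when $n$ is odd, in agreement with (\ref{example}). By Corollary~\ref{cor-log}(b), the sizes that satisfy (i) or (ii) have density zero.

So far both $B$ and $d$ were allowed to vary. If $B$ is fixed and special, a short argument reaches the upper bound of \cite{YGX}.

\begin{thm}\label{thm-sharp}
Let $n\ge2m+1$, and let the constraints be $x_{2j}-x_0=d_j$ for $j=1,\dots,m$. Then $v(B,d)=2m$ for all $d$ in a nonempty open subset of $\R^m$.
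\end{thm}

\begin{proof}
The polynomials $C_{2j}-1$, $1\le j\le m$, form a basis of the space of polynomials $(1-t^2)f(t)$ with $f$ even and of degree at most $2m-2$. So prescribing $d$ amounts to prescribing the functional $\Lambda_d(f)=L_x((1-t^2)f)$ on such $f$. Consider the quadratic form
\[
q\mapsto\Lambda_d\big(q(t)q(-t)\big),\qquad q\in P_{m-1}.
\]
For the choice $\Lambda_d(f)=\int_0^1f(iy)\,dy$ it equals $\int_0^1|q(iy)|^2\,dy$. Hence it is positive definite for a nonempty open set of $d$.

Take such a $d$, and suppose that a feasible $x$ has $r(T(x))\le2m-1$. By Lemma~\ref{lem-rank}, $L_x$ vanishes on $(t\pm1)qP_{n-1-m}$ for one of the two signs and some nonzero $q\in P_{m-1}$. Since $n-1-m\ge m$, this space contains $(1-t^2)q(t)q(-t)$. This contradicts positive definiteness, so $v\ge2m$.

The reverse inequality is the theorem of \cite{YGX}. It can also be seen directly. The vectors $(\cos j\varphi)_{j=0}^{n-1}$ with $\varphi\in\R$ lie in $S_2$ and span $\R^n$, so $d$ is a linear combination of the images of $m$ of them.
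\end{proof}

\section{Conclusion}
We have examined both ends of the range $m\le v\le2m$ suggested by \cite{YGX}. For $n\ge2m+1$, the upper end is attained for a special $B$ and an open set of $d$. The lower end holds almost everywhere, but it is the only typical rank just for the sizes in Theorem~\ref{thm-parity}, which have density zero. For most sizes, an open set of instances needs a rank that exceeds $m$ by at least a logarithmic term. Consequently there is no constant $C$ such that rank $m+C$ suffices for almost all real data of every size.

Our open sets come from perturbation arguments, and we have not estimated their probability. It may be very small, so the results do not conflict with the experiments in \cite{YGX}. We have also not determined $\tau(m,n)$ in general. Two questions seem natural: whether $\tau(m,n)-m=O(\log m)$ uniformly in $n$, and where $h(n)$ lies between the two bounds of Corollary~\ref{cor-RH}.

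\end{document}
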